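\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Per}{\mathcal P}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\New}{\mathrm{New}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\hG}{\widehat G}
\newcommand{\tG}{\widetilde G}
\newcommand{\tT}{\widetilde T}

\title{Optimal WGANs in any latent dimension:\\
memorization threshold and minimal partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about Wasserstein GANs (WGANs) is whether a generator trained to optimality creates new data or returns its training set. We answer it for the minimizers of the $1$-Wasserstein loss over all $K$-Lipschitz generators, in every latent dimension $p$. For $n$ observations from a regular distribution of intrinsic dimension $m\ge3$, a transition occurs at $K_n=\max(1,n^{1/p-1/m})$. Below this value, a training point is generated with probability $O((K/K_n)^p)$. Above it, every minimizer outputs an exact copy of a training point, except with probability $(K_n/K)^{1+o(1)}$ as $K/K_n$ and $n$ grow. In both regimes we determine the training and test errors up to constants, which do not depend on the ambient dimension. For a fixed sample and $K\to\infty$, we show that optimal generators divide the latent space into cells of least weighted perimeter, and we identify the limiting distribution of the new points. The proofs rest on a regularity theorem for best Lipschitz approximations in $L^1$.
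\end{abstract}

\section{Introduction}

Generative Adversarial Networks \citep[GANs,][]{gan} produce artificial data by applying a learned map to a random input. In the Wasserstein version of \citet{wgan}, this map is fitted to the empirical measure of a sample. A perfect fit would merely resample the observations, so the usefulness of the method depends on the constraints placed on the map. This article determines what a Lipschitz constraint achieves.

Let us state the problem. The observations $X_1,\dots,X_n$ are independent with distribution $\mu$ on $\R^d$. We write $\X=\{X_1,\dots,X_n\}$ and denote the empirical measure by $\mu_n$. The latent variable $U$ is uniform on $Q=[0,1]^p$, and $\lambda$ is the Lebesgue measure on $Q$. Let $\Lip_K$ be the set of maps from $Q$ to $\R^d$ that are $K$-Lipschitz for the Euclidean norms, and let $G_{\sharp U}$ be the distribution of $G(U)$. The distance $W_1(\pi_1,\pi_2)$ is the least value of $\E\|Y_1-Y_2\|$ over all pairs with $Y_1\sim\pi_1$ and $Y_2\sim\pi_2$. An optimal WGAN is a minimizer $\hG_K$ in
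\begin{equation}\label{problem}
\W_K=\min_{G\in\Lip_K}W_1(G_{\sharp U},\mu_n).
\end{equation}
We call $\W_K$ the training error and $W_1(\hG_{K\sharp U},\mu)$ the test error. Our main interest is in the probability of generating a point that is not in the sample,
\[
\New(G)=\lambda\{u\in Q:G(u)\notin\X\}.
\]

The statistical theory of WGANs is mostly about the test error \citep{bst,sbd,sal}. In particular, \citet{sbd} obtain the rate $n^{-1/m}$ for data of intrinsic dimension $m\ge3$, when $p=m$ and the model is well specified. \citet{ylw} show that large networks can approximate a target from a latent space of smaller dimension. Less is known about memorization. \citet{nrg} examine generators trained on finitely many latent points. \citet{vard} prove that a generator with a Lipschitz left inverse stays far from $\mu_n$, which does not tell us what happens without that extra constraint. For targets with separated modes, isoperimetric inequalities bound the mass that falls between the modes \citep{tan,salmona}. In the same vein, \citet{iss} relate the precision of a generator to Gaussian simplicial clusters, under a geometric condition on the modes and when there are at most $p+1$ of them.

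The closest work, and our starting point, is that of \citet{source}, who study Problem~\eqref{problem} for $p=1$. For large $K$, they construct a generator that pauses at each observation and otherwise runs at full speed along a path minimizing the sum of squared distances. They prove that it is optimal when $d=1$, and that it attains the infimum over a subclass of $\Lip_K$ when $d>1$. They leave the case $p>1$ open. Their experiments with $p=2$ suggest atoms at the observations, some mass on an unidentified set of paths, and thin zones of large gradient that divide the latent space.

For $p>1$, one cannot hope for explicit minimizers, and we argue by comparison instead. The results are as follows.
\begin{enumerate}
\item Section~\ref{sec:finite} concerns an arbitrary sample. At almost every latent point, a minimizer either copies an observation or has a gradient of norm exactly $K$. Theorem~\ref{thm:copy} bounds the measure of the second set in terms of the training error.
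\item Section~\ref{sec:asymp} contains the main result, Theorem~\ref{thm:main}. For random data of dimension $m\ge3$ and every $p$, the probability of copying tends to $1$ if and only if $K/K_n\to\infty$, where $K_n=\max(1,n^{1/p-1/m})$. We find the exponent of this convergence and the exact orders of both errors.
\item In Section~\ref{sec:part}, we identify what replaces the shortest path when $p\ge2$. The quantity $K\W_K$ converges to the least weighted perimeter of a partition of $Q$ into $n$ cells of equal volume. For generic samples, the new points are spread over explicit polygonal paths, with weights given by the areas of the interfaces.
\end{enumerate}
Theorems~\ref{thm:copy} and~\ref{thm:main} are proved in the text, and the other statements in the Appendix.

\section{Finite sample analysis in a general latent space}\label{sec:finite}

In this section, $\X$ is any set of $n\ge2$ distinct points, and $p$, $d$ and $K>0$ are arbitrary. An \emph{assignment} is a measurable map $T:Q\to\X$ with $\lambda\{T=X_i\}=1/n$ for every $i$. Integrals over subsets of $Q$ are taken with respect to $\lambda$. The first lemma rewrites the problem and provides a way to modify a generator locally.

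\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The minimum in \eqref{problem} is attained, and every minimizer takes its values in the convex hull of $\X$. For every $G\in\Lip_K$, one has $W_1(G_{\sharp U},\mu_n)=\min_T\int_Q\|G-T\|$, the minimum being over assignments.
\item[(ii)] Let $G\in\Lip_K$, let $O$ be relatively open in $Q$ with relative boundary $\partial O$, and let $F\subseteq O$. Let $f$ be a $K$-Lipschitz map from $F\cup\partial O$ to a nonempty closed convex set $\mathcal C\subseteq\R^d$, equal to $G$ on $\partial O$. Then there exists $\tG\in\Lip_K$ with $\tG=G$ outside $O$, $\tG=f$ on $F$, and $\tG(O)\subseteq\mathcal C$.
\end{enumerate}
\end{lemma}

Every minimizer $G$ is therefore part of an \emph{optimal pair} $(G,T)$, which minimizes $\int_Q\|G-T\|$ jointly in both variables. For such a pair, we set $\rho=\|G-T\|$.

\begin{proposition}\label{prop:dich}
Let $(G,T)$ be an optimal pair. For almost every $u\in Q$, either $G(u)=T(u)$ or $\nabla G(u)$ has operator norm $K$. Consequently, the atoms of $G_{\sharp U}$ lie in $\X$ and have mass at most $1/n$, and
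\[
\New(G)=\lambda\{\rho>0\}=\frac1K\int_Q\|\nabla G\|_{\mathrm{op}}.
\]
\end{proposition}

The proposition does not say that atoms exist. Neither does a small training error, since a slight perturbation of a generator can remove all its atoms. To produce atoms, we show that a minimizer which is nearly constant at one scale remains so at smaller scales. The scheme is that of $\varepsilon$-regularity arguments in the calculus of variations. Let $Q_r(u)=\{v\in Q:\|v-u\|<r\}$. By convexity,
\begin{equation}\label{doubling}
\lambda(Q_{ar}(u))\le a^p\lambda(Q_r(u)),\qquad u\in Q,\ r>0,\ a\ge1.
\end{equation}

\begin{lemma}\label{lem:flat}
There exist $\theta\in(0,1)$ and $\Lambda\ge1$, depending only on $p$, with the following property. Let $(G,T)$ be an optimal pair, $u\in Q$, $x\in\R^d$, $\delta\ge0$ and $R>0$. Assume that the mean of $\|G-x\|$ on $Q_R(u)$ is at most $\theta KR$, and that
\[
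\lambda\big(Q_r(u)\cap\{\|T-x\|>\delta\}\big)\le\theta\lambda(Q_r(u))
\quad\text{for all }r\in(0,R]\text{ with }Kr\ge\Lambda\delta .
\]
Then $\|G(u)-x\|\le\Lambda\delta$.
\end{lemma}

With $\delta=0$, the conclusion is an exact equality. Positive values of $\delta$ serve to handle tight groups of observations. For $y\in\X$ and $1\le j<n$, let $t_j(y)$ be the distance from $y$ to its $j$-th nearest neighbor in $\X\setminus\{y\}$, and put $t_0=0$.

\begin{theorem}\label{thm:copy}
Let $1\le k<n$. There is a constant $C_{p,k}$, depending only on $p$ and $k$, such that every minimizer of \eqref{problem} satisfies, for all $s>0$,
\[
\New(\hG_K)\le C_{p,k}\Big(\frac{\W_K}{s}+\mu_n\{t_k<s\}+\frac{n^{1/p}}{K}\int t_{k-1}\dd\mu_n\Big).
\]
In particular, $\New(\hG_K)\le C_{p,1}\W_K/\min_{i\ne j}\|X_i-X_j\|$.
\end{theorem}

By Proposition~\ref{prop:dich}, $\New(\hG_K)$ is the total variation distance between $\hG_{K\sharp U}$ and $\mu_n$. Thus, for minimizers, closeness in $W_1$ implies closeness in total variation.

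\begin{proof}
Let $(G,T)$ be an optimal pair with $G=\hG_K$. Put $\eta=\theta/(64\Lambda)$ and $B_j=\{\rho>\eta^jt_j(T)\}$. Then $\New(G)=\lambda(B_0)$, while Markov's inequality gives $\lambda(B_k)\le\eta^{-k}\W_K/s+\mu_n\{t_k<s\}$. It is therefore enough to prove, for $1\le j\le k$, that
\begin{equation}\label{step}
\lambda(B_{j-1})\le C\Big(\lambda(B_j)+\frac{n^{1/p}}K\int t_{j-1}\dd\mu_n\Big).
\end{equation}
In this proof, $C$ denotes constants depending only on $p$ and $k$.

\emph{Clusters.} Fix $j$. Call $S\subset\X$ a cluster if it has $j$ elements and its diameter $\delta$ and its distance $\Delta$ to $\X\setminus S$ satisfy $\delta\le4\eta\Delta$. A cluster consists of any one of its points and that point's $j-1$ nearest neighbors, so distinct clusters are disjoint. If $t_{j-1}(y)<\eta t_j(y)$, then $y$ and its $j-1$ nearest neighbors form a cluster. Hence $B_{j-1}\cap\{T=y\}\subseteq B_j$ whenever $y$ belongs to no cluster.

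Now fix a cluster $S$ and a point $x\in S$, and set
\[
V=\{\|G-x\|<\Delta/2\},\qquad P=\{\|G-x\|\le\Delta/4\},\qquad B_S=B_j\cap V .
\]
The sets $V$ associated with different clusters are disjoint. We claim that
\begin{equation}\label{twofacts}
V\setminus B_j\subseteq\{T\in S\}\setminus B_j\subseteq\{\|G-x\|\le6\eta\Delta\}.
\end{equation}
Indeed, if $u\in V$ and $T(u)=y\notin S$, then $\rho(u)\ge\|y-x\|/2$ and $t_j(y)\le\|y-x\|+\delta\le2\|y-x\|$, so that $u\in B_j$. The second inclusion holds because $t_j\le\Delta+\delta\le2\Delta$ on $S$.

\emph{Localization.} Let $r_0=\Lambda\delta/K$. Consider the pairs $(u,r)$ with $u\in Q$, $r>0$, $r\ge r_0$ and
\[
\lambda(B_S\cap Q_r(u))>\tfrac\theta4\lambda(Q_r(u)).
\]
Let $D$ be the set of their centers $u$, and $D'$ the union of the corresponding sets $Q_{3r}(u)$. The Vitali covering lemma and \eqref{doubling} give $\lambda(D')\le C\lambda(B_S)$.

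Let $u\in P\setminus D$ and $R=\Delta/(4K)\ge r_0$. Then $Q_R(u)\subseteq V$. By \eqref{twofacts}, the mean of $\|G-x\|$ on $Q_R(u)$ is at most $6\eta\Delta+\theta\Delta/8\le\theta KR$, and $V\cap\{\|T-x\|>\delta\}\subseteq B_S$. Lemma~\ref{lem:flat} applies and shows that
\begin{equation}\label{local}
\|G-x\|\le\Lambda\delta\quad\text{on }P\setminus D .
\end{equation}
Let $F=(\{T\in S\}\cap P)\setminus D'$. By \eqref{twofacts},
\begin{equation}\label{outsideF}
\lambda(\{T\in S\}\setminus F)\le\lambda(B_j\cap\{T\in S\})+C\lambda(B_S).
\end{equation}
If $j=1$, then $\delta=0$ and $\rho=0$ on $F$. Summing \eqref{outsideF} over the clusters proves \eqref{step} in this case.

\emph{Reassignment.} Assume that $j\ge2$, and let $O=\bigcup_{u\in F}Q_{2r_0}(u)$. This set avoids $D$, and $\|G-x\|\le3\Lambda\delta\le\Delta/4$ on it. Thus $O\subseteq P\setminus D$. It follows that the bound \eqref{local} holds on the closure of $O$, and that $O\setminus F\subseteq D'\cup B_S$.

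Take a cubic grid of mesh $h=n^{-1/p}$. By averaging over its translates, we may assume that the points of $F$ within distance $\delta/K$ of a grid hyperplane have measure at most $2p\delta\lambda(F)/(Kh)$. Sweep the grid cubes one after the other, each in the direction of the first axis. During the sweep, assign $F$ to the points $y\in S$ in turn, passing to the next one when $y$ has received the mass $\lambda(F\cap\{T=y\})$. This defines an assignment $\tT$ equal to $T$ outside $F$, and it uses at most $j-1$ cuts, each of which is a cross-section of a grid cube. Let $F_0$ be the set of points of $F$ at distance at least $\delta/K$ from the grid hyperplanes and from the cuts in their own cube. Since $\lambda(F)\le j/n$ and $t_{j-1}\ge\delta/2$ on $S$,
\[
\lambda(F\setminus F_0)\le(2p+2)\frac{j\delta}{nKh}\le C\frac{n^{1/p}}K\int_St_{j-1}\dd\mu_n .
\]

The map equal to $\tT$ on $F_0$ and to $G$ on $\partial O$ takes its values in the closed ball of center $x$ and radius $\Lambda\delta$. It is $K$-Lipschitz, because points of $F_0$ with different values are at least $\delta/K$ apart and $\dist(F_0,\partial O)\ge2\Lambda\delta/K$. Let $\tG$ be given by Lemma~\ref{lem:basic}(ii). Comparing $(G,T)$ with $(\tG,\tT)$ yields
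\[
\int_F\rho\le\int_{F\setminus F_0}\|\tG-\tT\|+\int_{O\setminus F}\|\tG-G\|
\le2\Lambda\delta\big(\lambda(F\setminus F_0)+C\lambda(B_S)\big).
\]
On $F\cap B_{j-1}$ we have $\rho>\eta^{j-1}\delta/2$. Therefore,
\[
\lambda(F\cap B_{j-1})\le C\Big(\lambda(B_S)+\frac{n^{1/p}}K\int_St_{j-1}\dd\mu_n\Big).
\]
Adding \eqref{outsideF} and summing over the clusters gives \eqref{step}.
\end{proof}

\section{Asymptotic analysis}\label{sec:asymp}

We now let the observations be random, under the following form of the manifold hypothesis.

\medskip\noindent\textbf{Assumption (A).} \emph{For some integer $m\ge3$, the distribution $\mu$ is the image of the uniform distribution on $[0,1]^m$ by an $L$-Lipschitz map $g$, and every closed ball of radius $r$ has $\mu$-measure at most $Ar^m$.}

\medskip
The first condition is the usual well-specified model of GAN theory. The second ensures that the dimension is not smaller than $m$, and that the observations are almost surely distinct. Both hold for a positive Lipschitz density on $[0,1]^m$ (take for $g$ the Knothe--Rosenblatt map), and they are preserved by bi-Lipschitz embeddings into $\R^d$.

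In this section and the related appendices, $c$ and $C$ denote positive constants depending only on $(p,m,L,A)$, and $a\asymp b$ means that $cb\le a\le Cb$. Expectations are over the sample, and $\hG_K$ is any measurable choice of a minimizer. We set
\[
\ell=n^{-1/m},\qquad K_n=\max(1,n^{1/p-1/m}).
\]

\begin{theorem}\label{thm:main}
Under Assumption (A), there exist $K_0>1$ and $n_0$, depending only on $(p,m,L,A)$, such that the following holds for all $K\ge K_0$ and $n\ge n_0$.
\begin{enumerate}
\item If $K\le K_n$ (so that $p<m$), then
\[
\E\W_K\asymp\E W_1(\hG_{K\sharp U},\mu)\asymp K^{-p/(m-p)},
\qquad
\E\,\New(\hG_K)\ge\max\Big\{c,\,1-C\Big(\frac K{K_n}\Big)^p\Big\}.
\]
\item If $K\ge K_n$, then
\[
\E\W_K\asymp n^{-1/m}\,\frac{K_n}K,\qquad
\E W_1(\hG_{K\sharp U},\mu)\asymp n^{-1/m}.
\]
Moreover, for every $\varepsilon\in(0,1)$ and $n>1/\varepsilon$,
\[
c\,\frac{K_n}K\le\E\,\New(\hG_K)\le C_\varepsilon\Big(\frac{K_n}K\Big)^{1-\varepsilon},
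\]
where $C_\varepsilon$ depends only on $(\varepsilon,p,m,L,A)$.
\end{enumerate}
In particular, if $n\to\infty$ and $K=K(n)\ge K_0$, the probability that $\hG_K(U)$ is a training point tends to $1$ if and only if $K/K_n\to\infty$, and it tends to $0$ if $K/K_n\to0$.
\end{theorem}

The value of $K_n$ has a simple explanation when $p\le m$. Each observation needs a latent cell of side about $n^{-1/p}$, and passing to a neighboring observation takes a layer of width about $n^{-1/m}/K$. The ratio of these two lengths is $K_n/K$.

For $p<m$, the test error thus reaches the order $n^{-1/m}$ at the same scale of $K$ at which memorization sets in. Taking for $K$ a small fixed multiple of $K_n$ gives this rate with a small probability of copying. Taking $K\gg K_n$ gives the same rate and almost only copies. For $p\ge m$, the threshold no longer depends on $p$ or $n$. There is then a fixed Lipschitz constant for which the optimal WGAN copies with probability at least $99\%$, however large the sample is.

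\subsection{Construction of a competitor}

The upper bound on $\W_K$ requires an arrangement of the observations in $Q$ in which adjacent cells receive nearby points. We obtain it from a space-filling surface. Surjections from $[0,1]^p$ onto $[0,1]^m$ with the critical H\"older exponent $p/m$ were recently constructed by \citet{bp}, building on \citet{stong}; see also \citet{shchepin}. The next lemma uses the construction of Stong and of Badger and Palmer. We only add a folding step, so that the measure is preserved.

\begin{lemma}\label{lem:fill}
For $1\le p\le m$, there is a $(p/m)$-H\"older map $H:Q\to[0,1]^m$ such that $H(U)$ is uniform on $[0,1]^m$.
\end{lemma}

\begin{proposition}\label{prop:upper}
Under Assumption (A), there is a constant $K_0>1$ such that, for $K\ge K_0$, one has $\E\W_K\le CK^{-p/(m-p)}$ if $K\le K_n$, and $\E\W_K\le C\ell K_n/K$ if $K\ge K_n$.
\end{proposition}

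\subsection{Optimality properties}

The lower bounds start from a standard quantization estimate. Under (A), any $N$ balls of radius $(2AN)^{-1/m}$ carry at most half of the mass. Hence, with $c_1=(2A)^{-1/m}/2$,
\begin{equation}\label{quant}
\int\dist(x,\mathcal Y)\dd\mu(x)\ge c_1N^{-1/m}
\quad\text{for every set $\mathcal Y$ of at most $N$ points.}
\end{equation}
We also need to know that a generator cannot travel far while staying very close to the sample. This follows from a path-counting argument, as in subcritical percolation. Let $\omega(x)=\dist(x,\X)$.

\begin{proposition}\label{prop:lower}
Under Assumption (A), there is a constant $c_0>0$ such that the following holds.
\begin{enumerate}
\item[(i)] For every sample-dependent $G\in\Lip_K$ and every $N$ that is the $p$-th power of a positive integer,
\[
c_1N^{-1/m}\le C\ell+4\,\E W_1(G_{\sharp U},\mu_n)+CKN^{-1/p}\,\E\lambda\{\omega(G)>c_0\ell\}.
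\]
\item[(ii)] For $K\ge1$, $\ \E\max_{G\in\Lip_K}\#(\X\cap G(Q))\le CK^pn^{p/m}$.
\end{enumerate}
\end{proposition}

Statement (ii) is a bound of the ``connect the dots'' type studied by \citet{dots}. We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We enlarge $K_0$ and $n_0$ as needed. Note that $K_n^{-p/(m-p)}=\ell$ when $p<m$. Since $\E W_1(\mu_n,\mu)\le C\ell$ (see \eqref{matching} below), all the upper bounds on the two errors follow from Proposition~\ref{prop:upper}.

\emph{Lower bounds on $\New$.} We claim that
\begin{equation}\label{far}
\E\lambda\{\omega(\hG_K)>c_0\ell\}\ge c\min(1,K_n/K).
\end{equation}
If $p\ge m$, this is Proposition~\ref{prop:lower}(i) with $N=1$ and $n\ge n_0$. If $p<m$, put $\bar K=\min(K,K_n)$. The first two terms on the right-hand side of that inequality add up to at most $C\bar K^{-p/(m-p)}$. Take the largest admissible $N$ for which $c_1N^{-1/m}$ is at least twice this bound. It exists when $K_0$ and $n_0$ are large, and it satisfies $N^{1/p-1/m}\ge c\bar K$. This proves \eqref{far}, whose left-hand side is at most $\E\,\New(\hG_K)$.

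In addition, the atoms have mass at most $1/n$. For $p<m$, Proposition~\ref{prop:lower}(ii) thus gives
\[
1-\E\,\New(\hG_K)\le CK^pn^{p/m-1}=C(K/K_n)^p .
\]

\emph{Lower bounds on the errors.} Since $\W_K\ge\int_Q\omega(\hG_K)$, inequality \eqref{far} gives $\E\W_K\ge c\ell K_n/K$ for $K\ge K_n$.

Next, let $p<m$ and $G\in\Lip_K$. Cut $Q$ into $N$ equal cubes, and apply \eqref{quant} to the images of their centers. This gives $W_1(G_{\sharp U},\mu)\ge c_1N^{-1/m}-\sqrt pKN^{-1/p}$. Choosing $N^{1/p-1/m}$ of the order of a large multiple of $K$, we get
\begin{equation}\label{cover}
W_1(G_{\sharp U},\mu)\ge cK^{-p/(m-p)} .
\end{equation}
For $K\le K_n$, it follows that $\E\W_K\ge cK^{-p/(m-p)}-C\ell$. We also have $\E\W_K\ge\E\W_{K_n}\ge c\ell$. Together, these two bounds give $\E\W_K\ge cK^{-p/(m-p)}$.

Finally, $W_1(\mu_n,\mu)\ge c_1\ell$ by \eqref{quant}. By the triangle inequality, the expected test error is at least $c_1\ell/2$ once $K\ge C_1K_n$, for a large constant $C_1$. The range $K_n\le K<C_1K_n$ is covered by \eqref{cover} if $p<m$, and is excluded by taking $K_0\ge C_1$ if $p\ge m$.

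\emph{Upper bound on $\New$.} Let $\kappa=K/K_n\ge1$. We apply Theorem~\ref{thm:copy} with $k=\lceil1/(m\varepsilon)\rceil<n$ and $s=\ell\kappa^{-\varepsilon}$. The first term has expectation at most $C\kappa^{-1+\varepsilon}$. By a union bound, the second has expectation at most $(nAs^m)^k\le A^k/\kappa$.

For the third, write $X_i=g(Z_i)$ with $Z_i$ independent and uniform on $[0,1]^m$, and let $r_i$ be the distance from $Z_i$ to its $k$-th nearest neighbor. No point lies in more than $k$ of the open balls of center $Z_i$ and radius $r_i/2$, as one sees by considering the largest ball containing it. Hence $\sum_ir_i^m\le Ck$. As $t_{k-1}(X_i)\le Lr_i$, Jensen's inequality gives $\int t_{k-1}\dd\mu_n\le Ck^{1/m}\ell$. Since $n^{1/p}\ell\le K_n$, the third term is at most $Ck^{1/m}/\kappa$.
\end{proof}

\section{Minimal partitions of the latent space}\label{sec:part}

We return to a fixed sample of distinct points and let $K\to\infty$. A \emph{chain} is a sequence $x_0,\dots,x_k$ of distinct points of $\X$, identified with the polygonal path through them. Put
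\[
\sigma_{ij}=\frac14\min\Big\{\sum_{l=1}^k\|x_l-x_{l-1}\|^2:\ x_0,\dots,x_k\text{ is a chain from }X_i\text{ to }X_j\Big\},
\]
and let $c_{ij}$ be an optimal chain. For a map $T:Q\to\X$ of bounded variation, let $a_{ij}(T)$ be the area of the interface between $\{T=X_i\}$ and $\{T=X_j\}$. Precisely, this is the $(p-1)$-dimensional Hausdorff measure of the intersection of their reduced boundaries in the open cube \citep{afp}. We define
\[
\Per(T)=\sum_{i<j}\sigma_{ij}\,a_{ij}(T),
\]
and $\Per(T)=\infty$ if $T$ is not of bounded variation.

\begin{theorem}\label{thm:part}
Let $p\ge2$.
\begin{enumerate}
\item One has $\lim_{K\to\infty}K\W_K=\min_T\Per(T)$, where the minimum is over assignments.
\item Every sequence of minimizers $\hG_K$ with $K\to\infty$ has a subsequence that converges in $L^1$ to an assignment $T^\star$ minimizing $\Per$.
\item Assume that the optimal chains are unique. Then, along this subsequence, for every Lipschitz function $\chi:\R^d\to\R$ vanishing on $\X$,
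\[
K\int\chi\dd\hG_{K\sharp U}\longrightarrow\sum_{i<j}a_{ij}(T^\star)\int_{c_{ij}}\chi\dd s ,
\]
where $\mathrm ds$ denotes arc length.
\end{enumerate}
\end{theorem}

The uniqueness assumption holds for Lebesgue-almost every sample, because the costs of two different chains with the same endpoints differ by a nonzero polynomial.

When $p=1$, interfaces are points, and minimizing $\Per$ is the shortest path problem of \citet{source}. For the four corners of a unit square, that problem has value $3/4$. With $p=2$, cutting $Q$ into four squares already gives $1/2$. Theorem~\ref{thm:part} also accounts for the other features of their experiments. The zones of large gradient are the interfaces of a minimal partition, and the paths carrying the new points are the chains $c_{ij}$ between adjacent cells.

The proof follows the $\Gamma$-convergence scheme of \citet{modica} and \citet{baldo} for phase transitions, with the Lipschitz constraint in place of a gradient penalty. The weights $\sigma_{ij}$ are identified through a theorem of \citet{cms}.

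\section{Conclusion}

In any latent dimension, the errors of an optimal WGAN and its tendency to copy are governed by the ratio $K/K_n$. Increasing $K$ improves the order of the test error until this ratio reaches one. Beyond that point, it only turns new samples into exact copies of the data. The latent space then organizes itself into a minimal partition, whose interfaces produce the remaining new points.

These results concern exact minimizers over the whole class $\Lip_K$, with a uniform latent variable. They do not describe a given network architecture or training algorithm. They do show that when a model with $K\gg K_n$ avoids copying, the Lipschitz constraint alone cannot be the reason. Several questions remain. We do not know whether $\varepsilon$ can be removed from Theorem~\ref{thm:main}, nor whether the probability of copying has a limit when $K/K_n$ is fixed. The dimensions $m\le2$, where the matching estimate \eqref{matching} fails, and Gaussian latent variables are not treated here.

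\appendix

\section{Proof of Lemma~\ref{lem:basic}}

Take an optimal coupling of $G_{\sharp U}$ and $\mu_n$, and let $q_i(u)$ be the conditional probability of $X_i$ given the value $G(u)$. Then $\sum_iq_i=1$, $\int q_i=1/n$, and $W_1(G_{\sharp U},\mu_n)=\sum_i\int q_i\|G-X_i\|$. By the theorem of \citet{dww}, for any finite family of integrable functions on the nonatomic space $Q$, there is a measurable partition $(E_i)$ such that $\int_{E_i}\varphi=\int q_i\varphi$ for every $i$ and every $\varphi$ in the family. Applied to the functions $1$ and $\|G-X_j\|$, this gives an assignment of cost $W_1(G_{\sharp U},\mu_n)$. Conversely, every assignment defines a coupling.

The projection onto the convex hull of $\X$ is $1$-Lipschitz, and it brings any point outside the hull strictly closer to every $X_i$. So minimizers take their values in the hull, and the problem may be restricted to such maps. Existence then follows from the Arzel\`a--Ascoli theorem.

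For (ii), recall Kirszbraun's theorem: a $K$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $K$-Lipschitz extension to the whole space. Extend $f$, project it onto $\mathcal C$, and use the result as $\tG$ on $O$. A segment from $O$ to $Q\setminus O$ meets $\partial O$, where the two definitions agree. Hence $\tG\in\Lip_K$.

\section{Proof of Proposition~\ref{prop:dich}}

Suppose that the first statement fails. Then there exist $\varepsilon>0$, $x\in\X$ and an interior point $u_0$ of $Q$ such that $G$ is differentiable at $u_0$, $\|\nabla G(u_0)\|_{\mathrm{op}}\le K-2\varepsilon$, $G(u_0)\ne x$, and $u_0$ is a density point of $\{T=x\}$. Let $e$ be the unit vector pointing from $G(u_0)$ to $x$. Fix $\tau\in(0,1/2)$ and, for small $r>0$, put
\[
\beta(u)=\varepsilon\big((1-\tau)r-\|u-u_0\|\big)_+,\qquad
f(u)=G(u_0)+\nabla G(u_0)(u-u_0)+\beta(u)e .
\]
The map $f$ is $(K-\varepsilon)$-Lipschitz, and $f=G+\beta e+o(r)$ uniformly on the closure of $O=Q_r(u_0)$. The set $F=Q_{(1-\tau)r}(u_0)$ is at distance $\tau r$ from $\partial O$. So, for small $r$, the map equal to $f$ on $F$ and to $G$ on $\partial O$ is $K$-Lipschitz. Let $\tG$ be given by Lemma~\ref{lem:basic}(ii).

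The difference $\|\tG-T\|-\|G-T\|$ equals $-\beta+o(r)$ on $F\cap\{T=x\}$. It is $O(r)$ on $F\setminus\{T=x\}$, a set of measure $o(r^p)$. It is at most $2K\tau r$ on $O\setminus F$, a set of measure at most $C_p\tau r^p$. Its integral is therefore at most $(-c_p\varepsilon+2C_pK\tau^2+o(1))r^{p+1}$, where $c_p,C_p>0$ depend only on $p$. This is negative if $\tau$ and then $r$ are small, contradicting optimality.

Finally, $\nabla G=0$ almost everywhere on any level set $\{G=y\}$. Thus $T=y$ almost everywhere on that set, which gives the other statements.

\section{Proof of Lemma~\ref{lem:flat}}

After a translation and a dilation of the output space, we may assume that $x=0$ and $K=1$. Write $Q_r=Q_r(u)$ and
\[
e(r)=\frac1{r\lambda(Q_r)}\int_{Q_r}\|G\|,\qquad b(r)=\frac1r\sup_{Q_r}\|G\| .
\]
Shrink $Q_r$ by the factor $\min(1,b(r)/4)$ towards a point of its closure where $\|G\|$ is maximal. On the resulting set, $\|G\|\ge rb(r)/2$. Hence $e(r)\ge\frac12b(r)\min(1,b(r)/4)^p$, and so
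\begin{equation}\label{sup}
e(r)\le\theta<1\quad\Longrightarrow\quad b(r)\le b:=4\theta^{1/(p+1)}.
\end{equation}
Choose $\theta$ so small that $2^{p+1}(16\cdot10^p+2)b\le1/2$, and let $\Lambda=2^{p+3}/\theta$. We shall prove that
\begin{equation}\label{induction}
e(r)\le\theta\ \text{ and }\ \Lambda\delta\le r\le R\quad\Longrightarrow\quad e(r/2)\le\theta .
\end{equation}
This implies the lemma. Indeed, starting from $R$, we may halve the radius until $r<\Lambda\delta$, or indefinitely if $\delta=0$, and at each stage $\|G(u)\|\le br\le r$ by \eqref{sup}.

Fix $r$ as in \eqref{induction}. With the convention $\sup\emptyset=0$, define on $Q$
\[
G^*(w)=\sup\big\{\|G(v)\|:\ v\in Q,\ \|v-u\|\le3r/4,\ \|w-v\|<\|G(v)\|\big\}.
\]
For $t>0$, the set $\{G^*>t\}$ is a union of sets $Q_{\|G(v)\|}(v)$ with $\|G(v)\|>t$. For each of them, the set of half the radius is contained in $Q_r\cap\{\|G\|>t/2\}$. By the Vitali covering lemma and \eqref{doubling}, $\lambda\{G^*>t\}\le10^p\lambda(Q_r\cap\{\|G\|>t/2\})$. Thus $\int_QG^*\le2\cdot10^p\int_{Q_r}\|G\|$. Averaging over $s\in[r/2,3r/4]$, we find $s$ such that the shell $A_s=\{w\in Q:s-br<\|w-u\|<s\}$ satisfies
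\[
\int_{A_s}G^*\le4b\int_QG^*\le8\cdot10^p\,b\int_{Q_r}\|G\| .
\]

Let $F$ be the set of $w\in Q_s$ such that $\|w-v\|\ge\|G(v)\|$ for all $v$ in the relative boundary $\partial Q_s$. Lemma~\ref{lem:basic}(ii) gives $\tG\in\Lip_1$ equal to $G$ outside $Q_s$ and to $0$ on $F$. If $w\in Q_s\setminus F$, there is $v\in\partial Q_s$ with $\|w-v\|<\|G(v)\|\le br$. Then $w\in A_s$ and $\|\tG(w)\|\le2\|G(v)\|\le2G^*(w)$. Therefore,
\[
\int_{Q_s}\|\tG\|\le16\cdot10^p\,b\,\theta r\lambda(Q_r).
\]
By the triangle inequality,
\[
\|G\|-\|\tG\|\le\|G-T\|-\|\tG-T\|+2\min(\|T\|,\|G\|).
\]
We integrate over $Q_s$. By optimality, the first two terms on the right have a nonpositive total. The last term is at most $2\delta$, except on a set of measure at most $\theta\lambda(Q_r)$, where it is at most $2br$. Using \eqref{doubling} once more, we obtain
\[
e(r/2)\le2^{p+1}\Big(16\cdot10^p\,b\theta+\frac{2\delta}r+2b\theta\Big)\le\theta .
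\]

\section{Proof of Lemma~\ref{lem:fill}}

The case $m=p$ is trivial, and by composition it suffices to treat $m=p+1$. Let $M=2^p$. Divide the unit square into $M^2$ equal squares and keep the $2M$ squares along the two diagonals. They are indexed by
\[
\mathcal D=\{(a,a),\,(a,M-1-a):0\le a<M\}.
\]
Orient the boundary of every square counterclockwise. The $8M$ oriented sides of the small squares form four staircases of $2M$ sides each. Each staircase goes from a corner of the unit square to its center, and then to the next corner. Replace each side of the unit square by the staircase with the same endpoints, and iterate in every small square.

At stage $k$, this gives a closed path with $4(2M)^k$ sides, which runs once through each oriented side of each of the $(2M)^k$ squares of that stage. Parametrized on $[0,1]$ at constant speed, these paths converge uniformly to a curve $\gamma=(\gamma_1,\gamma_2)$. This curve maps the time interval of each side into the corresponding square. So it is H\"older with exponent $\log M/\log(2M)=p/(p+1)$. Since all squares of a stage receive the same amount of time, its value at a uniform time is distributed as $\sum_{k\ge1}M^{-k}\xi_k$, with $\xi_k$ independent and uniform on $\mathcal D$.

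Now put
\[
H_0(u)=\Big(\gamma_1(u_1),\dots,\gamma_1(u_p),\ \sum_{j=1}^p2^{j-1}\gamma_2(u_j)\Big).
\]
Then $H_0(U)$ is distributed as $\sum_{k\ge1}M^{-k}\zeta_k$, with i.i.d.\ vectors $\zeta_k\in\mathbb Z^{p+1}$. These vectors are uniform modulo $M$. Indeed, their first $p$ coordinates $a_1,\dots,a_p$ are independent and uniform. Given these, the last one is $\sum_j2^{j-1}b_j$, where $b_j$ is uniform on $\{a_j,M-1-a_j\}$. The two choices of $b_j$ have opposite parities, so the $2^p$ possible sums are distinct modulo $M$.

Any nonzero $z\in\mathbb Z^{p+1}$ can be written $M^{k-1}z'$ with $k\ge1$ and $z'\not\equiv0$ modulo $M$. The $k$-th factor of $\E\exp(2\pi\mathrm i\langle z,H_0(U)\rangle)$ then vanishes. Hence $H_0(U)$ is uniform modulo $1$. We obtain $H$ by applying $t\mapsto2\,\dist(t,\mathbb Z)$ to each coordinate.

\section{Proof of Proposition~\ref{prop:upper}}

A generator may ignore some latent coordinates, so we may assume that $p\le m$. Put $\alpha=p/m$, $h=n^{-1/p}$ and $K'=K/(L\sqrt m)$. Note that $h^\alpha=\ell$ and $K_n=\ell/h$. Let $H$ be as in Lemma~\ref{lem:fill}, with H\"older constant $C_H$. Write $X_i=g(Z_i)$, where the $Z_i$ are independent with the uniform distribution $\lambda_m$ on $[0,1]^m$. We use the classical matching estimate for the $2$-Wasserstein distance \citep[see, e.g.,][]{gt}: for $m\ge3$,
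\begin{equation}\label{matching}
\E\,W_2^2\Big(\frac1n\sum_{i=1}^n\delta_{Z_i},\lambda_m\Big)\le C_mn^{-2/m}.
\end{equation}

We start with a smoothing remark. Suppose that $\Phi:Q\to[0,1]^m$ and $r:Q\to[0,\infty)$ satisfy
\begin{equation}\label{almostlip}
\|\Phi(u)-\Phi(v)\|\le K'\|u-v\|+r(u)+r(v),\qquad u,v\in Q .
\end{equation}
Define $\Gamma:Q\to[0,1]^m$ coordinatewise by
\[
\Gamma_a(u)=\min\Big(1,\ \inf_{v\in Q}\big[\Phi_a(v)+r(v)+K'\|u-v\|\big]\Big).
\]
Each $\Gamma_a$ is $K'$-Lipschitz and $|\Gamma_a-\Phi_a|\le r$. Thus $G=g\circ\Gamma$ belongs to $\Lip_K$, and $\|G-g\circ\Phi\|\le L\sqrt m\,r$.

If $p<m$, then \eqref{almostlip} holds for $\Phi=H$ and the constant $r=\sup_{t>0}(C_Ht^\alpha-K't)\le CK^{-p/(m-p)}$. As $g(H(U))$ has distribution $\mu$, we get $\E\W_K\le CK^{-p/(m-p)}+C\ell$. This proves the result when $K$ is at most a constant multiple of $K_n$. It remains to treat the case $K'\ge2C_HK_n$, which for $p=m$ is ensured by the choice of $K_0$.

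Partition $Q$ into boxes $R_1,\dots,R_n$ of volume $1/n$ whose sides lie between $h/3$ and $3h$. To do so, repeatedly cut a box of volume $k/n$ across its longest side, in the ratio $\lfloor k/2\rfloor:\lceil k/2\rceil$; this keeps the ratio of any two sides at most $3$. Pick $u_i\in R_i$. Then $\|H-H(u_i)\|\le C\ell$ on $R_i$, so the empirical measure of the points $H(u_i)$ is within $C\ell$ of $\lambda_m$ in $W_2$. By \eqref{matching}, we can relabel the sample so that the distances $e_i=\|Z_i-H(u_i)\|$ satisfy $\E\sum_ie_i^2\le Cn\ell^2$.

Let $\Phi=Z_i$ on $R_i$, so that $g\circ\Phi$ is an assignment. Let $\delta(u)$ be the distance from $u$ to the boundary of its box. We have $t^\alpha\le\ell+K_nt$ for all $t\ge0$. For $u\in R_i$ and $v\in R_j$ with $i\ne j$, it follows that
\[
\|\Phi(u)-\Phi(v)\|\le(e_i+C\ell)+(e_j+C\ell)+\tfrac12K'\|u-v\|,
\qquad\|u-v\|\ge\delta(u)+\delta(v).
\]
Hence \eqref{almostlip} holds with $r=(e_i+C\ell-K'\delta/2)_+$ on $R_i$. Since $\lambda(R_i\cap\{\delta<t\})\le Ch^{p-1}t$, we conclude that
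\[
\E\W_K\le L\sqrt m\,\E\int_Qr\le\frac{Ch^{p-1}}K\,\E\sum_{i=1}^n(e_i+C\ell)^2\le\frac{C\ell^2}{hK}=C\ell\,\frac{K_n}K .
\]

\section{Proof of Proposition~\ref{prop:lower}}

Let $c_0=(2\mathrm e^4m!\,A)^{-1/m}$ and $s=c_0\ell$. Call a chain (a sequence of distinct sample points) \emph{short} if it has $k\ge1$ steps and Euclidean length at most $4sk$. For $x\in\X$, let $k(x)$ be the largest number of steps of a short chain starting at $x$, or $0$ if there is none. By (A), $\int\mathrm e^{-\|y-z\|/s}\dd\mu(y)\le m!\,As^m$ for every $z$. By Markov's inequality and a union bound, a short chain with $k$ steps starts at $X_i$ with probability at most $(n\mathrm e^4m!\,As^m)^k=2^{-k}$. Hence
\begin{equation}\label{short}
\E\,k(X_i)\le2,\qquad\E\max_ik(X_i)\le C\log n .
\end{equation}

\subsection*{Proof of (i)}
Let $\gamma:[0,1]\to\R^d$ be a Lipschitz path from $x\in\X$ to $y\in\X$, and let $J$ be the length that it travels in $\{\omega>s\}$. We claim that
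\begin{equation}\label{travel}
\|x-y\|\le2J+4sk(x)+s .
\end{equation}
Put $x_0=x$. Given $x_l$, let $\tau_l$ be the last time at which $\|\gamma-x_l\|\le s$, and stop if $\tau_l=1$. Otherwise, let $\tau_l'=\inf\{t>\tau_l:\omega(\gamma(t))\le s\}$. Choose $x_{l+1}\in\X$ such that $\|\gamma(t)-x_{l+1}\|\le s$ along a sequence of times $t>\tau_l$ converging to $\tau'_l$. Then $\tau_{l+1}>\tau_l$ and $\tau_{l+1}\ge\tau_l'$.

The points $x_l$ are thus distinct, and the procedure ends with a chain of $k$ steps and of length $J'\ge\|x-y\|-s$. On the disjoint intervals $(\tau_l,\tau'_l)$, the path lies in $\{\omega>s\}$ and travels at least $\|x_{l+1}-x_l\|-2s$. So $J\ge J'-2sk$. Either $k\le k(x)$ or $J'>4sk$. In both cases $J\ge J'/2-2sk(x)$, which proves \eqref{travel}.

Now condition on the sample, and let $T$ be an optimal assignment for $G$. Cut $Q$ into $N$ equal cubes. Given $U$, let $V$ be uniform in the cube containing $U$. For every $t\in[0,1]$, the variable $(1-t)U+tV$ has a density bounded by $2^p$. Apply \eqref{travel} to the path that goes straight from $T(U)$ to $G(U)$, follows the image under $G$ of the segment $[U,V]$, and goes straight to $T(V)$. Averaging over $(U,V)$ gives
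\[
\E_{U,V}\|T(U)-T(V)\|\le4W_1(G_{\sharp U},\mu_n)+2^{p+1}\sqrt p\,KN^{-1/p}\lambda\{\omega(G)>s\}+4s\int k\dd\mu_n+s .
\]
In each cube, fix a value $v$ of $V$ for which the conditional mean of $\|T(U)-T(v)\|$ is smallest, and let $\mathcal Y$ be the set of the points $T(v)$. The left-hand side is at least $\int\dist(x,\mathcal Y)\dd\mu_n(x)$, and hence at least $c_1N^{-1/m}-W_1(\mu_n,\mu)$ by \eqref{quant}. It remains to take expectations and use \eqref{matching} and \eqref{short}.

\subsection*{Proof of (ii)}
Cut $Q$ into $N=\lceil\sqrt pK/s\rceil^p$ equal closed cubes, numbered so that consecutive cubes touch. Each has an image of diameter at most $s$. Suppose that $G(Q)$ contains $k+1$ sample points, and order them by the number of a cube containing a preimage. The resulting chain has length at most $(k+N)s$, so it is short if $k\ge N$. Therefore $k\le N+\max_ik(X_i)$. The result follows from \eqref{short}, since $N\le CK^pn^{p/m}$.

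\section{Proof of Theorem~\ref{thm:part}}

For a continuous function $\psi\ge0$ on $\R^d$, let $d_\psi(x,y)$ be the infimum of $\int_\gamma\psi\dd s$ over Lipschitz paths from $x$ to $y$. We use two known results.
\begin{itemize}
\item \citep{cms} For every finite subset $\X$ of a Euclidean space, with $\omega=\dist(\cdot,\X)$, one has $d_\omega(X_i,X_j)=\sigma_{ij}$. Since the integral of $\omega$ over an edge is at most a quarter of its squared length, it follows that $\int_{c_{ij}}\omega\dd s=\sigma_{ij}$.
\item \citep{bcg} Every $T:Q\to\X$ of bounded variation is an $L^1$ limit of maps $T':Q\to\X$ with $\Per(T')\to\Per(T)$ whose jump sets are polyhedral. In particular, each of these jump sets is contained, up to a set of zero area, in finitely many hyperplanes.
\end{itemize}
Constants may now depend on the sample.

\subsection*{Upper bound}
Let $T$ be an assignment with $\Per(T)<\infty$; parallel slabs give one. Let $r$ be the inverse of a positive integer. Choose at most $n$ open cubes of the grid of mesh $r$ whose union $O$ meets every set $\{T=X_i\}$ in positive measure. Choose a polyhedral $T'$ such that
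\[
\Per(T')\le\Per(T)+r\qquad\text{and}\qquad\lambda(\{T'=X_i\}\setminus O)<1/n\quad\text{for all }i .
\]
Take finitely many hyperplanes containing its jump set and the faces of $Q$. Let $b$ bound the Euclidean lengths of the chains $c_{ij}$. We parametrize $c_{ij}$ by arc length from $X_i$, and let it stay at $X_j$ after it arrives.

Put $G=T'$ at the points of $Q$ whose distance to all the hyperplanes is at least $b/K$. Next, let $u$ be at distance less than $b/K$ from one hyperplane $\Pi$, and at least $3b/K$ from the others. In $Q_{3b/K}(u)$, the map $T'$ takes values $X_i$ and $X_j$ on the two sides of $\Pi$, with $i\le j$ (set $i=j$ if $\Pi$ contains a face of $Q$). Put $G(u)=X_i$ on the side of $X_i$ and on $\Pi$, and $G(u)=c_{ij}(K\dist(u,\Pi))$ on the other side.

This partial map is $K$-Lipschitz. Indeed, its values at two points less than $b/K$ apart are given by a common $K$-Lipschitz formula, and any two of its values differ by at most $\operatorname{diam}\X\le b$. Extend it to $Q$ by Kirszbraun's theorem and project onto the convex hull of $\X$. The set where $G$ was undefined has measure $O(K^{-2})$. Integrating along the normals to the hyperplanes therefore gives
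\[
K\int_Q\omega(G)\le\Per(T')+O(1/K),\qquad\lambda\{G\ne T'\}=O(1/K).
\]

Outside $O$, let $\tT(u)$ be a point of $\X$ nearest to $G(u)$. For large $K$, each $X_i$ then receives a mass smaller than $1/n$. Complete $\tT$ into an assignment by cutting the cubes of $O$ into slabs, with at most $n-1$ cuts. By Lemma~\ref{lem:basic}(ii), we can modify $G$ inside $O$, keeping its values in the convex hull, so that it equals $\tT$ at distance at least $b/K$ from the boundaries of the slabs. The cost inside $O$ is then at most $Cr^{p-1}/K$, with $C$ independent of $r$ and $K$. Thus $\limsup K\W_K\le\Per(T)+r+Cr^{p-1}$. Letting $r\to0$, we get
\begin{equation}\label{limsup}
\limsup_{K\to\infty}K\W_K\le\inf_T\Per(T).
\end{equation}

\subsection*{Compactness and lower bound}
By \eqref{limsup}, Theorem~\ref{thm:copy} and Proposition~\ref{prop:dich}, the integrals $\int_Q\|\nabla\hG_K\|_{\mathrm{op}}$ remain bounded. The maps $\hG_K$ are uniformly bounded, so a subsequence converges in $L^1$ to a map $T^\star$ of bounded variation. Since $\W_K\to0$, this map is an $L^1$ limit of assignments, and is therefore an assignment. We claim that, along the subsequence, for every continuous $\psi\ge0$,
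\begin{equation}\label{liminf}
\liminf K\int_Q\psi(\hG_K)\ge\sum_{i<j}d_\psi(X_i,X_j)\,a_{ij}(T^\star).
\end{equation}
After a further extraction, we may assume that the lower limit is a finite limit and that the measures $K\psi(\hG_K)\lambda$ converge weakly to a measure $\nu$. The function $\varphi_i=d_\psi(X_i,\cdot)$ satisfies $\|\nabla(\varphi_i\circ\hG_K)\|\le K\psi(\hG_K)$ almost everywhere. By lower semicontinuity, the total variation measure of $\varphi_i\circ T^\star$ in the open cube is at most $\nu$. This measure gives mass $d_\psi(X_i,X_j)a_{ij}(T^\star)$ to the interface between cells $i$ and $j$. The interfaces are disjoint, so \eqref{liminf} follows.

Take $\psi=\omega$ and recall that $\W_K\ge\int_Q\omega(\hG_K)$. Together with \eqref{limsup}, this proves statements 1 and 2, and shows that
\begin{equation}\label{omega}
K\int_Q\omega(\hG_K)\longrightarrow\Per(T^\star).
\end{equation}

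\subsection*{Distribution of the new points}
Fix $i\ne j$. We first show that paths from $X_i$ to $X_j$ that are nearly optimal for $d_\omega$ follow $c_{ij}$. The argument refines the lifting method of \citet{cms}.

By uniqueness, the optimal chains starting at $X_i$ form a spanning tree of $\X$. The closed ball having an edge of this tree as a diameter contains no other sample point, since a detour through such a point would cost no more. Hence the sample points nearest to any point of an edge are endpoints of that edge. If two edges met outside $\X$, they would thus have a common endpoint, and one would contain the other, which is impossible. So the union $\mathcal T$ of the edges is a tree embedded in $\R^d$.

Let $f(X_l)$ be the indicator function of $[0,4\sigma_{il}]$, seen as a point of the Euclidean space spanned by these functions in $L^2(\R)$. Then
\[
\|f(X_l)-f(X_{l'})\|^2=4|\sigma_{il}-\sigma_{il'}|\le\|X_l-X_{l'}\|^2,
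\]
with equality for $l\ne l'$ only if $X_l$ and $X_{l'}$ are adjacent in the tree. Let $z\notin\mathcal T$, and let $z'$ minimize $\tau=\max_{x\in\X}\|z'-f(x)\|/\|z-x\|$. We claim that $\tau<1$. By minimality, $z'=\sum_xw_xf(x)$ is a convex combination, with positive weights, over some points $x$ attaining the maximum. Therefore,
\begin{align*}
\tau^2\sum_xw_x\|z-x\|^2&=\frac12\sum_{x,y}w_xw_y\|f(x)-f(y)\|^2\\
&\le\frac12\sum_{x,y}w_xw_y\|x-y\|^2=\sum_xw_x\|z-x\|^2-\Big\|z-\sum_xw_xx\Big\|^2 .
\end{align*}
If $\tau\ge1$, then $z=\sum_xw_xx$ and these points are pairwise adjacent. There are then at most two of them, so $z\in\mathcal T$, a contradiction.

Set $f(z)=z'$, and extend $f$ to a $1$-Lipschitz map on $\R^d$. The function $\omega'=\dist(f(\cdot),f(\X))$ is continuous, with $\omega'\le\omega$ and $\omega'(z)<\omega(z)$. The theorem of Chu, Miller and Sheehy, applied to $f(\X)$, gives $\int_\gamma\omega'\dd s\ge\sigma_{ij}$ for every path $\gamma$ from $X_i$ to $X_j$. So, for all such paths that enter a small neighborhood of $z$, the integral $\int_\gamma\omega\dd s$ exceeds $\sigma_{ij}$ by a fixed positive amount.

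Consider now paths $\gamma_q$ from $X_i$ to $X_j$ with $\int_{\gamma_q}\omega\dd s\to\sigma_{ij}$. They stay in a bounded set. By compactness and the above, they eventually lie in any given neighborhood of $\mathcal T$. Since $\mathcal T$ is a tree, they must cross, from end to end, a thin cylinder around any compact segment interior to an edge of $c_{ij}$. Consequently,
\begin{equation}\label{follow}
\liminf_q\int_{\gamma_q}\psi\dd s\ge\int_{c_{ij}}\psi\dd s
\qquad\text{for every continuous }\psi\ge0 .
\end{equation}

We may assume that $\chi$ is $1$-Lipschitz, so that $|\chi|\le\omega$. For $\varepsilon\downarrow0$, let $\gamma_\varepsilon$ attain $d_{\omega+\varepsilon\chi}(X_i,X_j)$ up to $\varepsilon^2$. Then $\int_{\gamma_\varepsilon}\omega\dd s\to\sigma_{ij}$. Applying \eqref{follow} to $\psi=\omega+\chi$, we obtain $\liminf\int_{\gamma_\varepsilon}\chi\dd s\ge\int_{c_{ij}}\chi\dd s$, and hence
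\[
d_{\omega+\varepsilon\chi}(X_i,X_j)\ge\sigma_{ij}+\varepsilon\int_{c_{ij}}\chi\dd s-o(\varepsilon).
\]
Apply \eqref{liminf} to $\psi=\omega+\varepsilon\chi$, subtract \eqref{omega}, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
\[
\liminf K\int_Q\chi(\hG_K)\ge\sum_{i<j}a_{ij}(T^\star)\int_{c_{ij}}\chi\dd s .
\]
The same inequality for $-\chi$ completes the proof.

\end{document}
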